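# The sample complexity of reinforcement learning with rare states, with applications to stochastic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many simulator calls are needed to control a Markov decision process whose long-run cost comes from states that are rare under every policy. The optimal cost $g^*$ is then tiny, and near-optimality has to be measured in relative terms. Suppose there are $S$ states and $U$ actions, that non-zero transition probabilities are at least $q$, and that some optimal policy mixes in time $\tau$. In the rare regime, and up to one logarithmic factor, the minimax number of calls needed to return a policy of cost at most $e^{\varepsilon}g^*$ is

$$SU\left(\tau+\frac{1}{q\log^2(e+1/(q\tau))}\right)\frac{\log^2(1/g^*)}{\varepsilon^2}.$$

The price of rarity is therefore a squared logarithm, whereas Monte-Carlo and the additive-error theory pay a power of $1/g^*$. The upper bound is attained by a pessimistic value iteration that needs no importance function or absorption set, competes with the global optimum, and certifies the cost of its own output. For a queue with $d$ job classes and buffers of size $K$, it uses $\tilde O(K^{d+2})$ calls although blocking is exponentially rare in $K$.

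## 1 Introduction

In many stochastic systems, performance is decided by events that almost never happen, such as an overflow or a service interruption. Mastropietro, Ayesta, Jonckheere and Majewski [11] singled out a hard form of this problem for reinforcement learning (RL): the objective is a long-run average, and the states that generate it are rare under *all* policies. Changing the policy then does little to help exploration. They assume a black-box simulator and use a Fleming-Viot particle system to push simulations towards the rare states. They prove that their estimator is consistent and that the resulting policy gradient algorithm, FVRL, converges to a local optimiser.

An $M/M/1$ queue with load $\rho<1$ and buffer $K$ shows what is at stake. Blocking has probability of order $\rho^K$, so a plain simulation needs about $\rho^{-K}$ steps to see it. The heuristic of [11] suggests that Fleming-Viot selection lowers this to about $\rho^{-K/2}$, which is still exponential. This raises the underlying question: *given the simulator, how many calls does it really take to find a near-optimal policy?*

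We answer this question with matching upper and lower bounds.

**Related work**

*Rare events in RL.* Frank, Mannor and Precup [5] use importance sampling, which requires a simulator whose event probabilities can be altered. Garcia et al. [6] quantify the benefit of parallel runs and restarts for random walks and Lévy processes. Cheng and Weare [4] show that least-squares temporal difference learning can estimate rare-event quantities with a relative asymptotic variance that is polynomial in the number of states. The last two works concern fixed dynamics rather than control.

*Additive error.* With a simulator, additive error $\epsilon$ in the average cost requires $\tilde\Theta(SU\tau/\epsilon^2)$ calls [8, 16]. The mixing time can be replaced by the span of the optimal bias [17]; see also [18]. Relative error $\varepsilon$ corresponds to $\epsilon=\varepsilon g^*$, which puts $(g^*)^{-2}$ into these bounds.

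*Relative error.* Multiplying the entries of a transition matrix by factors $1\pm\eta$ changes its stationary probabilities by factors $e^{\pm O(S\eta)}$ [13]; see [15] for refinements and [9, 14] for uses in control. This gives $\tilde O(S^3U/(q\varepsilon^2))$ calls. It is the best previous general guarantee for relative-error control that we know of which avoids powers of $1/g^*$. It is cubic in a state space that grows exponentially with the dimension of a network.

*Techniques.* We borrow from robust dynamic programming [7], variance-based pessimism [10], and the leave-one-state-out argument of [1]. Controlling a perturbed rare probability by a power of the original one is the idea behind the Rényi bounds of [2]. The information argument in our lower bound follows [3].

**Contributions** Our main result, Theorem 1, identifies the minimax sample complexity up to one logarithmic factor. It is linear in $S$ and quadratic in $\log(1/g^*)$.

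The upper bound rests on a stability property. Sampling error in a transition can be absorbed by raising a Lyapunov function to a power slightly below one. The resulting loss is proportional to the logarithm of the function's range and does not involve the number of states. We combine this with value iteration on a geometric grid, which keeps the union bound from adding a third factor of $\log(1/g^*)$. The lower bound shows that both remaining factors are necessary for every adaptive algorithm.

Section 2 states the problem and the main theorem. Section 3 develops the stability property, the algorithm and the two bounds. Section 4 treats stochastic networks, including a case where no simulator is needed, and Section 5 concludes. The two longer proofs are in the appendices.

## 2 Problem description

Consider a discrete-time Markov decision process (MDP) with finite state space $\mathcal S$ and finite action space $\mathcal U$, of sizes $S$ and $U$. Continuous-time models are covered by uniformisation. The cost $c(x,a)\in[0,1]$ is known and the transition laws $P_{xa}$ are not. A *call* to the simulator at $(x,a)$ returns an independent sample from $P_{xa}$.

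Policies are stationary and may be randomised. For a policy $\pi$, write $P^\pi$ for its transition matrix and $c^\pi$ for its expected one-step cost. Define

$$g(\pi)=\max_{x}\lim_{t\to\infty}\frac1t\sum_{s<t}(P^\pi)^sc^\pi(x),\qquad g^*=\min_\pi g(\pi).$$

We assume throughout that

$$P_{xa}(y)=0\quad\text{or}\quad P_{xa}(y)\ge q\qquad\text{for all }x,a,y. \tag{1}$$

Rarity thus results from an accumulation of ordinary transitions. In a queueing network, $q$ is the smallest event rate divided by the total rate and does not depend on the buffer sizes. The lower bound below shows that dependence on $q$ cannot be avoided.

The *mixing time* of $\pi$ is the least integer $t\ge1$ such that any two rows of $\frac1t\sum_{s<t}(P^\pi)^s$ are within total variation distance $1/2$. It is at most four times the usual mixing time, and it allows periodic chains.

Let $\mathcal M(S,U,\tau,q,g_0)$ be the class of MDPs satisfying (1) in which $g^*\ge g_0$ and some policy attaining $g^*$ has mixing time at most $\tau$. Nothing is assumed about the mixing of other policies.

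A learner makes adaptively chosen calls and returns a policy $\hat\pi$. Let $n^*(\varepsilon)$ be the least budget of calls with which some learner achieves

$$\mathbb P\big(g(\hat\pi)\le e^\varepsilon g^*\big)\ge 9/10$$

on every MDP in the class. Put

$$L_0=\log\frac1{g_0},\qquad B=B(\tau,q)=\tau+\frac{1}{q\log^2(e+1/(q\tau))}.$$

**Theorem 1** (Minimax sample complexity). *There are absolute constants $C_1,C_2>0$ with the following property. Let $U\ge2$, $\tau\ge160$ and $q\le1/4$. With $C_0=2048$, suppose that*

$$C_0\log\frac{S\tau}{q}\le L_0\le\frac{S}{\sqrt\tau},\qquad g_0\le\varepsilon\le\frac{L_0}{C_0\log(1/q)}. \tag{2}$$

*Then*

$$C_1\,\frac{SU\,B\,L_0^2}{\varepsilon^2}\ \le\ n^*(\varepsilon)\ \le\ C_2\,\frac{SU\,B\,L_0^2}{\varepsilon^2}\,\log\frac{SU}{q\min(\varepsilon,1)}.$$

*The lower bound holds even if all policies have mixing time at most $\tau$ and the only costly state has stationary probability at most $g_0^{1/8}$ under every policy.*

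The first condition in (2) says that the cost is rare and that the state space is large enough for the parameters $\tau$ and $L_0$ to be realised together. The range of $\varepsilon$ contains $[g_0,1]$. The algorithmic guarantee, Theorem 4, does not require (2).

**Remark 1.** Taking $\varepsilon=\eta L_0$ for a small $\eta$ gives a policy of cost at most $g^*g_0^{-\eta}$ from $\tilde O(SUB/\eta^2)$ calls. So the optimal exponential decay rate can be learned with essentially no dependence on rarity.

**Remark 2.** The simulator is essential. Take a path $0,\dots,m$ on which each step either advances or returns to $0$, with equal probability. At $m$, two actions lead to a unit-cost state with probabilities $1/4$ and $3/4$, in unknown order, and otherwise to a free state. Both of these states return to $0$.

Here $\tau=O(1)$, $q=1/4$ and $g^*\asymp2^{-m}$. A policy that gives the better action probability at most $1/2$ costs at least $2g^*$. A single trajectory of length $n$ from $0$ reaches $m$ with probability at most $n2^{-m}$, and otherwise reveals nothing about the order. Hence $\Omega(1/g^*)$ steps are needed when $\varepsilon<\log 2$.

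## 3 Methodology

We first show that a rare long-run cost admits a Lyapunov function that tolerates sampling error. We then give an algorithm that finds such a function from data, and finally explain why it is optimal.

### 3.1 Definitions

For a probability vector $P$ and a function $W$, let $PW$ and $\sigma_P(W)$ be the mean and standard deviation of $W$ under $P$. We write $\sigma_{xa}$ for $\sigma_{P_{xa}}$.

Let $\tau,L\ge1$ be real numbers. We call $b\in(0,1]$ a *$(\tau,L)$-bound* for a policy $\pi$ if there are an integer $T\ge1$ and a random time $\Theta\in\{0,\dots,T\}$ such that

$$T\le\tau L,\qquad T/b\le e^L,\qquad \sum_{t=0}^T\mathbb P(\Theta=t)\,(P^\pi)^tc^\pi(x)\le b\quad\text{for all }x. \tag{3}$$

In words, the expected cost at an independent time $\Theta$ is at most $b$ from every starting state.

### 3.2 Stability of rare costs

Estimating $PW$ from $N$ samples produces an error of order $\sigma_P(W)/\sqrt N$. The next lemma exchanges an error of this form for a small change of exponent.

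**Lemma 2.** *Let $P$ be a probability vector whose non-zero entries are at least $q$. Let $\tau\ge1$, $0<\alpha<1$ and $r=\alpha/(9\sqrt B)$. For every positive function $V$,*

$$P(V^{1-\alpha})+r\,\sigma_P(V^{1-\alpha})\le e^{\alpha/\tau}(PV)^{1-\alpha}.$$

*Proof.* Put $W=V^{1-\alpha}$, $f=W/PW$ and $D=P(f\log f)$. Since $Pf=1$, we have $D=PH(f)$, where $H(v)=v\log v-v+1\ge0$.

Let $u=e+1/(q\tau)$ and $M=e^2\sqrt u$. On $[0,M]$ we have $H(v)\ge(v-1)^2/(2M)$, because $H''\ge1/M$ there. For $v>M$ we have $H(v)\ge\frac v2\log M$. The lower bound on the entries of $P$ gives $\|\cdot\|_{L^2(P)}\le q^{-1/2}\|\cdot\|_{L^1(P)}$. Splitting $f-1$ according to whether $f\le M$, we obtain

$$\sigma_P(f)\le\sqrt{2MD}+\frac{2D}{\sqrt q\log M}\le\left(\sqrt{\frac{M\tau}2}+\frac4{\sqrt q\log u}\right)\left(D+\frac1\tau\right).$$

The inequality $\log^2u\le16e^{-2}\sqrt u$ gives

$$\frac{M\tau}{2}\le\frac{8\tau u}{\log^2u}\le8eB\le25B.$$

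Also $4/(\sqrt q\log u)\le4\sqrt B$. Therefore $\sigma_P(f)\le9\sqrt B\,(D+1/\tau)$, and

$$PW+r\sigma_P(W)\le PW\cdot e^{\alpha D+\alpha/\tau}.$$

Jensen's inequality under the probability vector $fP$ gives $P(f^{1/(1-\alpha)})\ge e^{\alpha D/(1-\alpha)}$. This is equivalent to $PW\cdot e^{\alpha D}\le(PV)^{1-\alpha}$. ■

**Proposition 3** (A Lyapunov function that tolerates error). *Let $b$ be a $(\tau,L)$-bound for $\pi$. Let $0<\alpha\le1/2$ and $r=\alpha/(9\sqrt B)$. There is a function $W:\mathcal S\to[e^{-L},e^{8L}]$ such that, for all $x$,*

$$\sum_a\pi(a|x)\Big[c(x,a)+e^{\alpha/\tau}\big(P_{xa}W+r\sigma_{xa}(W)\big)\Big]\le W(x)+be^{15\alpha L}. \tag{4}$$

*Proof.* Let $\kappa=4\alpha/\tau$, so that $\kappa T\le4\alpha L$. Define

$$V=b+\sum_{t<T}e^{\kappa t}\,\mathbb P(\Theta>t)\,(P^\pi)^tc^\pi.$$

Telescoping and (3) give

$$c^\pi+e^\kappa P^\pi V-V=(e^\kappa-1)b+\sum_{t\le T}e^{\kappa t}\,\mathbb P(\Theta=t)(P^\pi)^tc^\pi\le be^{\kappa(T+1)}\le b', \tag{5}$$

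where $b'=be^{8\alpha L}$. With $M=be^{7L}$, we also have

$$b\le V,\qquad V+b'\le3Te^{8\alpha L}\le3be^{5L}\le M.$$

Let $\varphi(v)=M^\alpha v^{1-\alpha}/(1-\alpha)$ and $W=\varphi(V)$. Then $e^{-L}\le b\le W\le2M\le e^{8L}$.

By Lemma 2 and $(1-\alpha)\kappa\ge2\alpha/\tau$,

$$e^{\alpha/\tau}\big(P_{xa}W+r\sigma_{xa}(W)\big)\le e^{2\alpha/\tau}\varphi(P_{xa}V)\le\varphi(e^\kappa P_{xa}V).$$

Since $\varphi$ is concave, the left side of (4) is at most $c^\pi+\varphi(e^\kappa P^\pi V)$, evaluated at $x$. The derivative $\varphi'(v)=(M/v)^\alpha$ is decreasing and is at least $1$ on $(0,M]$. Hence, by (5),

$$c^\pi+\varphi(e^\kappa P^\pi V)\le\varphi(c^\pi+e^\kappa P^\pi V)\le\varphi(V+b')\le W+b'\varphi'(b)=W+be^{15\alpha L}.\qquad■$$

**Remark 3.** With a single action, Proposition 3 is a perturbation bound for Markov chains. If every row of a kernel $Q$ is within $\chi^2$-divergence $r^2$ of the corresponding row of $P$, then $QW\le PW+r\sigma_P(W)$. The long-run cost under $Q$ is therefore at most $b\exp(135\,r\sqrt B\,L)$. Unlike the bound of [13], this does not involve the number of states.

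### 3.3 Learning by pessimistic value iteration

If a finite function $W$ satisfies $c^\pi+P^\pi W\le W+z$, then summing along a trajectory gives $g(\pi)\le z$. The algorithm searches for the least level $z$ at which it can establish such an inequality from data.

**Algorithm 1** Pessimistic value iteration on a geometric grid.

**Data:** The number $N$ of calls per state-action pair, a failure probability $\delta\in(0,1)$, and an integer $\Lambda\ge1$ such that $e^{-\Lambda}$ is the smallest cost level of interest.

**Result:** A policy $\hat\pi$ and an upper bound $\hat g$ on its cost.

**Steps:**

1. Call the simulator $N$ times at every $(x,a)$. Let $\hat P_{xa}$ be the empirical law, $\hat q_{xa}$ its least non-zero entry, and $\hat\sigma_{xa}$ the associated standard deviation.

2. Set $\ell=\log(300S^2U\Lambda^2N^2/\delta)$ and $\beta=3\sqrt{\ell/N}$. Define
$$\Phi_{xa}(W)=\hat P_{xa}W+\min\big(\beta,\sqrt{\hat q_{xa}}\big)\,\hat\sigma_{xa}(W),$$
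with value $\infty$ if $W$ is infinite at an observed successor.

3. Let $\mathcal G=\{0,\infty\}\cup\{e^{j/N}:j\in\mathbb Z,\ -\Lambda N\le j\le8\Lambda N\}$, and let $\lceil v\rceil_{\mathcal G}$ be the least element of $\mathcal G$ that is at least $v$. For $z\in\mathcal G\cap(0,1]$, define
$$F_z(W)(x)=\Big\lceil\min_a\{c(x,a)+\Phi_{xa}(W)\}-z\Big\rceil_{\mathcal G}.$$
Iterate $F_z$ from $W=0$ until it reaches a fixed point $W_z$.

4. Return the least $z$ for which $W_z$ is finite everywhere as $\hat g$. Let $\hat\pi(x)$ minimise $c(x,a)+\Phi_{xa}(W_{\hat g})$ over $a$.

Appendix A shows that $F_z$ is monotone. Step 3 therefore takes at most $S|\mathcal G|$ sweeps for each $z$, and the number of operations is polynomial in $S,U,\Lambda$ and $N$. Step 4 is well defined because $W_1=0$. The algorithm uses no knowledge of a mixing time.

**Theorem 4** (Guarantee of Algorithm 1). *Suppose that $N\ge18\ell/q$. Fix a policy $\pi$ and a $(\tau,L)$-bound $b$ for it, with $L\le\Lambda$, and suppose that*

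$$\alpha:=54\sqrt{B(\tau,q)\,\ell/N}\le1/2.$$

*With probability at least $1-\delta$,*

$$g(\hat\pi)\le\hat g\le b\,e^{16\alpha L}.$$

*The first inequality holds with this probability under (1) and $N\ge18\ell/q$ alone.*

The proof is given in Appendix A.

*Proof of the upper bound in Theorem 1.* Let $\pi$ be an optimal policy with mixing time $t\le\tau$. Let $\Theta$ be the sum of $j=\lceil\log_2(2/g_0^2)\rceil\le5L_0$ independent uniform variables on $\{0,\dots,t-1\}$.

The averaged kernel contracts total variation by a factor $1/2$ and preserves the stationary law. From any state, the expected cost at time $\Theta$ is therefore at most $g^*+2^{-j}\le(1+\varepsilon/2)g^*$.

Put $b=\min\{1,(1+\varepsilon/2)g^*\}$, $T=jt$ and $L=5L_0$. Condition (2) implies $\tau\le1/g_0$, so $T/b\le5L_0/g_0^2\le e^L$. Hence $b$ is a $(\tau,L)$-bound.

Run Algorithm 1 with $\Lambda=\lceil L\rceil$, $\delta=1/10$ and the least $N$ for which $\alpha\le\varepsilon/(32L)$. This $N$ is

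$$O\left(\frac{BL_0^2}{\varepsilon^2}\log\frac{SU}{q\min(\varepsilon,1)}\right),$$

where we used $\sqrt\tau L_0\le S$ inside the logarithm. The upper limit on $\varepsilon$ in (2) gives $\alpha\le1/2$ and $BL_0^2/\varepsilon^2\ge1/q$, so $N\ge18\ell/q$. Theorem 4 now yields $g(\hat\pi)\le e^\varepsilon g^*$. ■

### 3.4 Optimality

The lower bound uses a costly state that can be reached only by passing $m$ gates in succession, with $m$ proportional to $L_0$. The passage probabilities multiply. To lose at most a factor $e^\varepsilon$ overall, a learner must choose actions accurately enough to lose only about $\varepsilon/m$ at a typical gate. This produces the factor $m^2/\varepsilon^2$.

Two kinds of gate give the two terms of $B$. One is a random walk on an interval of length about $\sqrt\tau$. The other waits for a transition of probability $q$. Placing many sequences of gates in parallel gives the factor $S$. The proof is given in Appendix B.

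## 4 Application to stochastic networks with blocking

### 4.1 A multi-class queue

Consider one server and $d$ job classes, each with a buffer of size $K$. Class $i$ has arrival rate $\lambda_i>0$ and service rate $\mu_i$, with $\sum_i\lambda_i/\mu_i<1$. An action selects a preemptive priority order and a set of classes to refuse. The cost is

$$c(x,a)=\sum_i c_i\,\mathbf 1\{\text{class $i$ is refused or its buffer is full}\},$$

where $c_i>0$ and $\sum_ic_i\le1$. The case $d=1$ is the $M/M/1$ queue with admission control.

Uniformise at rate $\sum_i(\lambda_i+\mu_i)$. Then $S=(K+1)^d$, while $U$ and $q$ do not depend on $K$. Under any policy, $K$ consecutive class-1 arrivals force a cost of at least $c_1$ within $K+1$ steps. Hence $g^*\ge c_1q^K/(K+1)$.

The workload $w(x)=\sum_ix_i/\mu_i$ has bounded increments, and its drift outside $0$ is negative uniformly in $K$ and the policy. For a small $s>0$, the function $v=e^{sw}$ therefore satisfies

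$$P^\pi v\le\theta v+C'\mathbf 1_{\{0\}}$$

with $\theta<1$ and $C'$ independent of $K$ and $\pi$. Applied to a policy that refuses nobody, this shows that $g^*$ is exponentially small in $K$.

We also have $P^\pi(0,0)\ge q$. By Meyn and Tweedie [12], these two properties imply that the law at time $t$, started from $x$, is within total variation distance $Cv(x)e^{-t/C}$ of stationarity, where $C$ depends only on $\theta$, $C'$ and $q$.

For $\varepsilon\in[e^{-K},1]$, a deterministic $\Theta=O(K)$ then makes $\min\{1,(1+\varepsilon/2)g^*\}$ a $(1,L)$-bound for an optimal policy, with $L=O(K)$. By Theorem 4,

$$O\big(K^{d+2}\,\varepsilon^{-2}\log(2K/(\varepsilon\delta))\big)$$

calls give $g(\hat\pi)\le e^\varepsilon g^*$ with probability at least $1-\delta$. The entrywise perturbation bound gives $\tilde O(K^{3d}/\varepsilon^2)$ for this problem, and the additive-error bounds are exponential in $K$.

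### 4.2 Shared rates: learning without a simulator

Algorithm 1 allows unrelated dynamics at different states. In a network, the same events often drive every state. Suppose that the next state is $\psi(x,a,\xi)$, where $\psi$ is known. The events $\xi$ are observed and independent, with an unknown law $\nu$ on a finite set $\mathcal E$ and $\min_\xi\nu(\xi)\ge q$.

**Corollary 5.** *Record $N$ events along one trajectory, under any policy, and use them to form every $\hat P_{xa}$. Run Steps 2–4 of Algorithm 1 with $\ell=|\mathcal E|\log(2|\mathcal E|/\delta)$. Then Theorem 4 holds with this value of $\ell$.*

*Proof.* By Bernstein's inequality, with probability at least $1-\delta$ the empirical law $\hat\nu$ satisfies

$$|\hat\nu(\xi)-\nu(\xi)|\le2\sqrt{\frac{\nu(\xi)\,\ell}{|\mathcal E|N}}\qquad\text{for all }\xi.$$

Thus $\sum_\xi(\hat\nu(\xi)-\nu(\xi))^2/\nu(\xi)\le4\ell/N$. By Cauchy-Schwarz, inequality (6) of Appendix A then holds for every pair and every finite function. The remainder of that proof is deterministic. ■

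For the queue of Section 4.1, if all uniformisation events are recorded, $O(K^2\varepsilon^{-2}\log(2/\delta))$ of them suffice. The learner obtains a near-optimal policy and a certificate without having to observe a full buffer.

## 5 Conclusion

With a black-box simulator, controlling costs that are rare under every policy takes a number of calls that is linear in the number of state-action pairs and quadratic in $\log(1/g^*)$. Neither dependence can be improved. The algorithm attaining this rate competes with the global optimum and needs a mixing assumption only on the policy it is compared with.

One logarithmic factor separates our two bounds, and we have not optimised the constants. The analysis assumes a finite state space and condition (1). Extending it to unbounded jumps and infinite buffers remains open.

## A Proof of Theorem 4: guarantee of Algorithm 1

**Monotonicity.** For $W$ finite on the support of $\hat P_{xa}$,

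$$\hat\sigma_{xa}(W)=\max\{\hat P_{xa}(fW):\ \hat P_{xa}f=0,\ \hat P_{xa}f^2\le1\}.$$

Every such $f$ satisfies $|f|\le\hat q_{xa}^{-1/2}$ on that support. So $\Phi_{xa}$ is a maximum of linear forms with non-negative coefficients. It is monotone and positively homogeneous, and the convention for infinite values preserves both properties.

It follows that $F_z$ is monotone on the finite lattice $\mathcal G^{\mathcal S}$. Its iterates from $0$ increase to $W_z$, and $W_z\le W'$ whenever $F_z(W')\le W'$.

**Leaving one state out.** For $x\in\mathcal S$ and $u\in\mathcal G$, let $F_z^{x,u}$ be $F_z$ with its $x$-th output replaced by the constant $u$. Let $W_z^{x,u}$ be its least fixed point. This vector is independent of all samples drawn at $x$.

We claim that $W_z=W_z^{x,u}$ when $u=W_z(x)$. Indeed, $W_z$ is then a fixed point of $F_z^{x,u}$, so $W_z^{x,u}\le W_z$. Monotonicity gives

$$F_z(W_z^{x,u})(x)\le F_z(W_z)(x)=u=W_z^{x,u}(x).$$

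The two operators agree at the other coordinates. Hence $F_z(W_z^{x,u})\le W_z^{x,u}$, which gives the reverse inequality.

**Concentration.** By (1), every finite $W$ satisfies $|W(y)-P_{xa}W|\le\sigma_{xa}(W)/\sqrt q$ on the support of $P_{xa}$. Suppose $W$ is independent of the samples at $(x,a)$. Bernstein's inequality and $Nq\ge18\ell$ show that, with probability at least $1-2e^{-\ell}$,

$$|\hat P_{xa}W-P_{xa}W|\le\sigma_{xa}(W)\left(\sqrt{\frac{2\ell}N}+\frac{2\ell}{3N\sqrt q}\right).$$

In particular,

$$|\hat P_{xa}W-P_{xa}W|\le2\sqrt{\ell/N}\,\sigma_{xa}(W)=\tfrac23\beta\,\sigma_{xa}(W). \tag{6}$$

At each pair $(x,a)$, we require (6) for the following functions:

- the $S$ indicators of states;
- all those $W_z^{x,u}$ that are finite everywhere;
- the deterministic function $W^\circ$ given by Proposition 3, with $r=\alpha/(9\sqrt B)=2\beta$.

Since $|\mathcal G|\le12\Lambda N$, the total failure probability is at most

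$$2SU(S+144\Lambda^2N^2+1)e^{-\ell}\le\delta.$$

We work on the complementary event. By the claim above, (6) then holds for $W_{\hat g}$ at every pair.

Applied to indicators, (6) gives $\frac12P_{xa}(y)\le\hat P_{xa}(y)\le\frac32P_{xa}(y)$. Thus $\hat q_{xa}\ge q/2\ge\beta^2$, and the coefficient of $\hat\sigma_{xa}$ in $\Phi_{xa}$ equals $\beta$. Writing a variance as $\min_vP(W-v)^2$, we also get $\frac12\sigma_{xa}^2\le\hat\sigma_{xa}^2\le\frac32\sigma_{xa}^2$ for all finite functions. Consequently, every $W$ that satisfies (6) also satisfies

$$P_{xa}W\le\Phi_{xa}(W)\le P_{xa}W+2\beta\sigma_{xa}(W). \tag{7}$$

**Validity of the certificate.** The fixed-point equation and the left side of (7) give

$$c^{\hat\pi}+P^{\hat\pi}W_{\hat g}\le W_{\hat g}+\hat g.$$

Since $W_{\hat g}$ is finite, $g(\hat\pi)\le\hat g$. This step does not use $W^\circ$.

**Size of the certificate.** Let $z_0=be^{15\alpha L}$. If $z_0>1$, then $\hat g\le1<z_0$ and we are done.

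Otherwise, set $z=\lceil z_0\rceil_{\mathcal G}$ and $\overline W=\lceil W^\circ\rceil_{\mathcal G}$. Since $L\le\Lambda$, both roundings multiply their arguments by at most $e^{1/N}$. Moreover $\alpha\ge\alpha^2\ge\tau/N$, so $e^{1/N}\le e^{\alpha/\tau}$. Monotonicity, homogeneity and (7) give

$$\Phi_{xa}(\overline W)\le e^{\alpha/\tau}\big(P_{xa}W^\circ+2\beta\sigma_{xa}(W^\circ)\big).$$

A minimum over actions is at most their $\pi$-average, so (4) yields

$$\min_a\{c(x,a)+\Phi_{xa}(\overline W)\}-z\le W^\circ(x).$$

Therefore $F_z(\overline W)\le\overline W$, and $W_z$ is finite. We conclude that $\hat g\le z\le e^{1/N}z_0\le be^{16\alpha L}$. ■

## B Proof of the lower bound in Theorem 1

### B.1 Two gates

A *gate* is a set of states with an entrance and two exits, called *pass* and *fail*. It contains $k$ controlled states. At each of them one action is good and the others are bad. Elsewhere, actions have no effect.

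Fix $0<\Delta\le1/4$. For a given policy, let $f$ be the probability of choosing a bad action, averaged over the controlled states of the gate. We construct two gates, each with at most $4k-1$ states, that satisfy (1) and have the following properties, for constants $p_0\in[q,1/2]$ and $t_0\in[1,\tau/40]$:

- The probability $p$ of passing from the entrance satisfies
$$p_0e^{\Delta f/4}\le p\le\frac{p_0}{1-\Delta}. \tag{8}$$
- The expected exit time from any state of the gate is at most $t_0$.
- If $f=0$, then $p=p_0$ and the expected exit time from the entrance equals $t_0$.

We write $I$ for a bound on the Kullback-Leibler divergence of a bad transition law from the good one.

**Gate I.** Let $k=\lfloor\sqrt{\tau/160}\rfloor$ and $\eta=\Delta/k$. A nearest-neighbour walk starts at $0$, passes at $2k$ and fails at $-2k$. The controlled states are $1,\dots,k$. All steps are symmetric, except that a bad action moves up with probability $(1+\eta)/2$.

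Let $w_y$ be the probability of a bad action at $y$, with $w_y=0$ at uncontrolled states. The gambler's ruin formula gives

$$p=\frac{2k}{2k+\sum_{i=1}^{2k}R_i},\qquad R_i=\prod_{1\le y<i}\frac{1-\eta w_y}{1+\eta w_y}.$$

All $R_i$ lie in $[1-2\Delta,1]$, and $R_i\le e^{-2\Delta f}\le1-\Delta f$ for $i>k$. This proves (8) with $p_0=1/2$.

The squared position increases in expectation by $1+2y\eta w_y\ge1$ per step. Optional stopping gives the exit-time statements with $t_0=4k^2$. Bounding the divergence by $\chi^2$, we may take $I=\Delta^2/k^2$.

**Gate II.** This gate is used when $q\tau\le40$. Put $k=1$ and $\zeta=40/\tau\in[q,1/4]$. There is a single state. At each step it fails with probability $\zeta$. It passes with probability $q$ under the good action and $q(1+\Delta)$ under a bad one. Otherwise it stays where it is.

With $p_0=q/(q+\zeta)$ we have

$$\frac p{p_0}=\frac{1+\Delta f}{1+p_0\Delta f}\in\big[e^{\Delta f/4},\,1+\Delta\big],$$

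which proves (8). The exit-time statements hold with $t_0=1/(q+\zeta)$, and the $\chi^2$ bound gives $I=2q\Delta^2$.

### B.2 The MDP

For either gate, set

$$m=\left\lfloor\frac{L_0}{2\log(1/p_0)}\right\rfloor,\qquad\Delta=\frac{128\,\varepsilon}m.$$

Condition (2) gives $m\ge512\max(1,\varepsilon)$, so $\Delta\le1/4$. It also gives $8km\le S$. Let $h\ge1$ be the largest integer with $4km2^h\le S$.

Build a binary tree of depth $h$ with root $o$. Each internal node moves to its left child, its right child or $o$, with probability $1/3$ each. Each leaf is the entrance to its own sequence of $m$ gates. Passing a gate leads to the next one, and failing leads to $o$. Passing the last gate leads to a common state of cost $1$, which returns to $o$. All other costs are zero, and unused states move to $o$.

The number of controlled states is $J=km2^h\ge S/8$. Choose their good actions independently and uniformly from $\mathcal U$.

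**Mixing.** Every gate is passed from its entrance with probability at most $2/3$. Under any policy and from any state, the expected time to the next visit to $o$ is therefore at most $3+t_0+3t_0+1\le8t_0$.

Shifting a trajectory by its hitting time of $o$ changes a sum of $t$ consecutive values in $[0,1]$ by at most that hitting time. Hence any two rows of the $t$-step averaged kernel are within total variation distance $16t_0/t$. Every policy thus has mixing time at most $\lceil32t_0\rceil\le\tau$.

**Cost.** Let $\pi^\circ$ always choose the good action. For a policy $\pi$, let $\bar f$ be its probability of a bad action, averaged over all $J$ controlled states. We use the renewal-reward formula for cycles at $o$.

By (8) and the arithmetic-geometric mean inequality over the $2^h$ sequences, the expected cost per cycle under $\pi$ is at least $e^{m\Delta\bar f/4}$ times that under $\pi^\circ$.

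From a leaf, the expected time to reach $o$ under $\pi^\circ$ is at least $t_0$. Under $\pi$ it is larger by at most

$$t_0\sum_{j\ge0}p_0^j\big((1-\Delta)^{-j}-1\big)\le t_0\,\frac{2\Delta}{1-2\Delta}\le4\Delta t_0.$$

The motion in the tree does not depend on the policy. Therefore

$$g(\pi)\ge g(\pi^\circ)\exp\big(\Delta(m\bar f/4-4)\big). \tag{9}$$

In particular,

$$g^*\ge\frac{g(\pi^\circ)}e\ge\frac{(2/3)^hp_0^m}{e\tau}\ge\frac{\sqrt{g_0}}{eS\tau}\ge g_0,$$

so the MDP belongs to $\mathcal M(S,U,\tau,q,g_0)$. Under every policy, the costly state has stationary probability at most $(4p_0/3)^m\le p_0^{m/2}\le g_0^{1/8}$.

Finally, (9) and $m\ge256$ show that

$$\bar f\ge1/8\quad\Longrightarrow\quad g(\pi)\ge e^{m\Delta/64}g(\pi^\circ)\ge e^{2\varepsilon}g^*. \tag{10}$$

### B.3 The information bound

Consider a learner that makes at most $n\le JU/(256I)$ calls, and put $n_0=8n/J$.

Fix a controlled state $x$ and the good actions at all other states. Halt the learner if it is about to exceed $n_0$ calls at $x$. Let $N_a$ be its number of calls at $(x,a)$. Let $Y_a=\hat\pi(a|x)$ if it is not halted, and $Y_a=0$ otherwise.

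Write $\mathbb E_a$ for expectation when $a$ is the good action at $x$, and $\mathbb E_\varnothing$ when all actions at $x$ are bad. The chain rule for divergence and Pinsker's inequality give

$$\mathbb E_aY_a\le\mathbb E_\varnothing Y_a+\sqrt{I\,\mathbb E_\varnothing N_a/2}.$$

Since $\sum_aY_a\le1$ and $\sum_aN_a\le n_0$, averaging over $a$ yields

$$\frac1U\sum_a\mathbb E_aY_a\le\frac1U+\sqrt{\frac{In_0}{2U}}\le\frac58.$$

In any run of the original learner, at most $J/8$ controlled states receive more than $n_0$ calls. Averaging over $x$ and over all good actions, its output satisfies $\mathbb E(1-\bar f)\le5/8+1/8$. Hence $\mathbb E\bar f\ge1/4$ and $\mathbb P(\bar f\ge1/8)\ge1/7$.

By (10), the learner fails with probability greater than $1/10$ on some MDP in the family. Therefore

$$n^*(\varepsilon)>\frac{JU}{256I}\ge\frac{SU}{2048I}.$$

For Gate I, $k^2\ge\tau/640$ and $m\ge L_0/4$, which gives

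$$n^*(\varepsilon)=\Omega\left(\frac{SU\,\tau L_0^2}{\varepsilon^2}\right).$$

If $q\tau>40$, then $B\le2\tau$ and the proof is complete. Otherwise Gate II is available, with $1/p_0=1+40/(q\tau)$, and it gives

$$n^*(\varepsilon)=\Omega\left(\frac{SU\,L_0^2}{q\log^2(e+1/(q\tau))\,\varepsilon^2}\right).$$

The larger of the two bounds is $\Omega(SUBL_0^2/\varepsilon^2)$. ■
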